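# How Many Unordered Traces Are Needed to Reconstruct a Random Graph?

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper determines the number of unordered observations needed to infer a random network. Each observation (a "trace") is the set of nodes visited by a $k$-node random walk on an Erdős–Rényi graph with $n$ nodes and edge probability $p=n^{-\alpha+o(1)}$. For $0<\alpha<1/2$ and every length $2\le k\le n^{1-\delta}$, we find the sharp threshold for exact recovery, including its constant, and attain it in polynomial time. There are three regimes. If $kp\le 1/2$, losing the order costs asymptotically nothing. If $kp$ tends to a larger constant, it costs a factor given by a recursion on a random tree. If $kp\to\infty$, the threshold is $(1+\sqrt{1-\alpha/2})^2(np)^2\ln n$, whatever the length, and pairwise co-occurrence counts are optimal. The first and third results hold for all $0<\alpha<1$.

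## I. INTRODUCTION

In communication, biological and social networks, one can often tell which nodes carried a signal but not in which order. Rabbat, Figueiredo and Nowak [1] modeled such data as shuffled random walks and proposed an EM algorithm, with no guarantee that it finds the network. Gripon and Rabbat [2] proved guarantees for an algorithm based on co-occurrence counts, assuming that the trace of every three-node path is available. They asked what happens when traces are longer or only some are observed, and what the smallest sufficient number of traces is.

We answer these questions for the random graphs of [2], with traces sampled by random walks as in [1]. Let $p=n^{-\alpha+o(1)}$ with $0<\alpha<1/2$, and let $kp\to\lambda$. Put $N=n^2p/2$, which is asymptotically the number of edges. We prove that the threshold is

$$m^*=\begin{cases}(2-\alpha)\,\dfrac{N\ln n}{k-1}, & 0\le\lambda\le 1/2,\\[2mm] c(\lambda)\,\dfrac{N\ln n}{k-1}, & 1/2<\lambda<\infty,\\[2mm] \big(1+\sqrt{1-\alpha/2}\big)^2(np)^2\ln n, & \lambda=\infty,\end{cases}\tag{1}$$

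where $c(\lambda)>2-\alpha$ is defined in Section II. With $(1+\varepsilon)m^*$ traces, a polynomial-time algorithm recovers the graph with probability tending to one. With $(1-\varepsilon)m^*$ traces, every estimator fails with probability tending to one.

The first line of (1) is the number of walks needed just to traverse every edge. Thus order can be discarded for free exactly when $\lambda\le1/2$. The last line does not involve $k$. Once $k\gg1/p$, a longer trace is worth no more and no less than a shorter one, and no higher-order statistic lowers the threshold reached by the pair counts used in [2].

Later work on unordered observations has concentrated on complete information. Bastide et al. [3], Qi [4], and Kluk, La and Piecyk [5] reconstruct graphs from the list of all connected triples or $k$-sets, and [3] also treats dense random graphs. The random-walk methods of [6], [7] use timing information. To our knowledge, the threshold for sampled unordered traces was not known.

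Ordering one trace in a *known* graph is a hidden Hamiltonian path problem [8]. Sicuro and Zdeborová [9] studied belief propagation for planted factors and cycles, and Gaudio, Sandon, Xu and Yang [10] proved that almost exact recovery of a planted Hamiltonian cycle has threshold $1/2$. This is the source of our constant $1/2$. Here the graph itself is unknown, and every edge must be recovered.

Several of our techniques are borrowed. Rough recovery followed by leave-one-out tests comes from community detection [11], [12]. Lemma 5 adapts the area argument of coding theory [13], using the subgraph model of Salez [14] and a contraction in the style of [15]. The exchange identity in Lemma 1(iv) is also modeled on [14]. Lemma 6 combines a planting argument [16] with Janson's observation [17] that the number of edges governs the fluctuations of Hamiltonian cycle counts.

Section II states the problem and defines the threshold, and Section III gives the algorithm. Sections IV and V prove sufficiency and necessity. Section VI discusses what remains open.

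## II. NETWORK RECONSTRUCTION FROM RANDOM TRACES

### A. Problem Statement

Let $G=(V,E)$ be drawn from $\mathcal G_{n,p}$, with adjacency matrix $A$ and degrees $d_v$. A walk $X=(X_1,\dots,X_k)$ starts from the stationary law $\pi(v)=d_v/(2|E|)$ and moves at each step to a uniformly chosen neighbor. A given walk $x$ in $G$ has probability

$$P_G(x)=\frac1{2|E|}\prod_{1<i<k}\frac1{d_{x_i}}.\tag{2}$$

The *trace* of $X$ is the set $T=\{X_1,\dots,X_k\}$. Order, endpoints and multiplicities are all hidden.

*Problem:* Given $n,p,k$ and the traces of $m$ independent walks on $G$, recover $E$.

Throughout, $0<\alpha<1$ and $\delta>0$ are fixed, $n\to\infty$, and

$$p=n^{-\alpha+o(1)},\qquad 2\le k\le n^{1-\delta},\qquad kp\to\lambda\in[0,\infty].\tag{3}$$

We write $d=np$ and $\mu=m(k-1)/N$, so an edge is traversed about $\mu$ times on average. "W.h.p." means with probability $1-o(1)$. The sharp results assume that

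$$\alpha<1/2,\quad\text{or}\quad\lambda\le1/2,\quad\text{or}\quad\lambda=\infty.\tag{4}$$

### B. The Threshold

Let $0<\lambda<\infty$. Color an edge of the induced graph $G[T]$ red if the walk used it, and blue otherwise. Locally, each vertex has two red edges and a $\mathrm{Poisson}(\lambda)$ number of blue edges.

Accordingly, grow a tree in which a vertex has one red child edge if its parent edge is red, and two if its parent edge is blue. In either case it also has $\mathrm{Poisson}(\lambda)$ blue child edges. Stop at depth $r$ and erase the colors. Let $\nu_1$ (resp. $\nu_0$) be the resulting law when the root is treated as having a red (resp. blue) parent edge. The two sides of an edge are described by

$$\omega=\nu_1\otimes\nu_1+\tfrac\lambda2\,\nu_0\otimes\nu_0,\qquad Q_r=\frac{d(\nu_1\otimes\nu_1)}{d\omega}.$$

Thus $Q_r$ is the probability that the edge is red given its surroundings, and $\int Q_r\,d\omega=1$.

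A list of subtrees $t_1,\dots,t_j$ at the root, in random order, has probability
$$\frac{\exp(-\lambda)\,i!\,\lambda^{j-i}}{j!}\sum_{|I|=i}\ \prod_{l\in I}\nu_1(t_l)\prod_{l\notin I}\nu_0(t_l),$$
where $i=1$ under $\nu_1$ and $i=2$ under $\nu_0$. Hence the *message* $y=\sqrt{2/\lambda}\,\nu_1/\nu_0$ equals $\sqrt{2/\lambda}$ at depth $r$ and satisfies

$$y=R(y_1,\dots,y_j):=\frac{S_1}{S_2},\qquad Q_r=\frac{yy'}{1+yy'}.\tag{5}$$

Here $S_1,S_2$ are the elementary symmetric polynomials in the children's messages, and the second formula uses the two root messages. The map $R$ is nonincreasing and extends continuously to $[0,\infty]^j$. It is infinite exactly when at most one input is nonzero, and zero exactly when at least two inputs are infinite.

For $0<s<1$, let
$$f_s(q)=1-sq-(1-q)^s=\sum_{j\ge2}\Big|\binom sj\Big|q^j .$$
The coefficients sum to $1-s$, and the largest is the first, $s(1-s)/2$.

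**Definition 1.** Set $\varphi_s(0)=1-s$, and
$$\varphi_s(\lambda)=\lim_{r\to\infty}\int f_s(Q_r)\,d\omega,\qquad c(\lambda)=\inf_{0<s<1}\frac{2-\alpha+\alpha s}{\varphi_s(\lambda)}.$$

Since $Q_r$ is a martingale and $f_s$ is convex, the limit is increasing. It equals $\int f_s(Q_\infty)\,d\omega$, which is concave and differentiable in $s$. The next lemma shows that $c(\lambda)=2-\alpha$ if and only if $\lambda\le1/2$.

**Lemma 1.** *For $0<s<1$:*

i) *$\varphi_s(\lambda)=1-s$ if $\lambda\le1/2$;*

ii) *$\sup_s\varphi_s(\lambda)<1$ if $\lambda>1/2$;*

iii) *$\varphi_s(\lambda)\le3/(\lambda+2/3)$;*

iv) *$\varphi_s$ is continuous on $(1/2,\infty)$.*

*Proof:* (i) If $0<Q_r<1$, there is a second valid coloring that disagrees with the true one at the central edge. Both give two red edges to every vertex of depth less than $r$. The disagreement therefore continues to depth $r$ along a path whose true colors alternate. Alternating paths form a branching process with mean $2\lambda\le1$ per two generations, which dies out. So $Q_\infty\in\{0,1\}$, and $\varphi_s=f_s(1)$.

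(ii) Call $(a,b)$ *shared* at depth $r$ if $\nu_1\ge a\nu_*$ and $\nu_0\ge b\nu_*$ for some probability law $\nu_*$. Every pair in $[0,1]^2$ is shared at depth $0$.

Given a pair shared at depth $r$, generate a tree of depth $r+1$ by marking each red child of the root with probability $a$ and each blue child with probability $b$. Draw marked subtrees from $\nu_*$ and the others from the residual laws. Let $I$ count unmarked red children and $J$ count marked children. Given $(I,J)$, the uncolored tree is independent of the root's color. If $w_j$ are the $\mathrm{Poisson}(\lambda b)$ probabilities, the outcomes with $J=j$ have these probabilities:

| Root | $I=0$ | $I=1$ | $I=2$ |
|---|---|---|---|
| red | $aw_{j-1}$ | $(1-a)w_j$ | $0$ |
| blue | $a^2w_{j-2}$ | $2a(1-a)w_{j-1}$ | $(1-a)^2w_j$ |

Take $(a,b)=(t\sqrt\lambda,t\sqrt2)$. The outcome $(1,1)$ has probabilities $(\sqrt{2\lambda}-O(t))a$ and $(\sqrt{2\lambda}-O(t))b$. For small $t$, the pair is therefore shared at every depth. Consequently
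$$\int Q_r(1-Q_r)\,d\omega\ge\frac{\lambda a^2b^2}{2a^2+\lambda b^2}>0,\tag{6}$$
uniformly in $r$ and locally uniformly in $\lambda>1/2$. Now use $f_s(q)\le q^2$.

(iii) The claim is trivial for $\lambda\le2$. Let $x=\lambda/2\ge1$ and $a=b=1/2$. The common mass of the two rows is
$$\tfrac12\sum_j\min(w_j,w_{j-1})+\tfrac14\sum_j\min(2w_j,w_{j-1}).$$
The first sum is $1-\max_jw_j\ge1-\exp(-1)$. The second is at least $\sum_jw_{j-1}(1-j/(8x))\ge3/4$. The total exceeds $1/2$, so $(1/2,1/2)$ is shared at every depth.

By Jensen's inequality, revealing $(I,J)$ on both sides can only increase $\varphi_s$. For a red edge, the resulting posterior $q$ has odds $x\kappa\kappa'/(LL')$. Here $\kappa,\kappa'$ are uniform on $\{1,2\}$, the variables $L,L'$ are $\mathrm{Poisson}(x)$, and all four are independent. We have
$$\frac{f_s(q)}q\le\min\Big\{1,\frac{q}{8(1-q)}\Big\},\qquad \mathbb E[L^{-1};L\ge1]\le\frac2x\,\mathbb P(L\ge2).$$
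Averaging $f_s(q)/q$ under the red law gives
$$\varphi_s\le2\exp(-x)+\frac9{8x}\mathbb P(L\ge2)=\frac{9+(7x-9)\exp(-x)}{8x}.$$
It remains to check that $(7x-9)\exp(-x)\le9(x-1)/(3x+1)$. For $x\le3/2$, use $7x-9\le3(x-1)$ and $(3x+1)\exp(-x)\le3$. For $x\ge3/2$, use $7x-9\le7(x-1)$ and $(3x+1)\exp(-x)\le9/7$.

(iv) On the infinite tree, the martingale limit $y$ is a function of the tree and obeys (5). It satisfies $\mathbb E_{\rm red}[1/y]\le\sqrt{\lambda/2}$ and $\mathbb E_{\rm blue}[y]\le\sqrt{2/\lambda}$.

Let $\lambda_j\to\lambda>1/2$. For each root color, take a subsequential weak limit of the joint law of the colored tree and its message. This gives a second message $\tilde y$ on the tree with parameter $\lambda$. By continuity of $R$, the red and blue laws of $(y,\tilde y)$ are reproduced by applying $R$ coordinatewise to independent children. Red messages are positive and blue messages are finite. On these ranges $Q$ is continuous in the messages, so it suffices to prove that $y=\tilde y$.

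Call a message *undecided* if it lies in $(0,\infty)$. A message is undecided exactly when some child of the opposite color has an undecided message. The red and blue probabilities of this event therefore solve
$$a=1-\exp(-\lambda b),\qquad b=1-(1-a)^2.$$
This holds for $y$, for $\tilde y$, and for the event that at least one of them is undecided. All three solutions are positive by (6), and the positive solution is unique by strict concavity. Thus $y$ and $\tilde y$ are undecided simultaneously.

Consider a star with two red and $\mathrm{Poisson}(\lambda)$ blue edges, carrying independent pairs $(y_i,\tilde y_i)$. Let $R_i$ be $R$ applied to all inputs except the $i$th, and let $\psi(t)=t/(1+t)$. Then
$$\sum_i\psi(x_iR_i(x))=\sum_i\frac{x_i(S_1-x_i)}{S_2}=2,$$
and this extends by continuity to all vectors with positive red and finite blue entries.

Let $l_i,u_i$ be the minimum and maximum of $y_i,\tilde y_i$. Let $l_i',u_i'$ be those of $R_i(y),R_i(\tilde y)$. Monotonicity gives $u_i'\le R_i(l)$ and $l_i'\ge R_i(u)$, so
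$$\sum_i\psi(l_iu_i')\le2\le\sum_i\psi(u_il_i').$$
Seen from an edge of either color, $(l_i',u_i')$ is an independent copy of $(l_i,u_i)$. The two sums thus have equal expectations, and equality holds almost surely.

Apply this when the star has three edges, all undecided. Since $R(x,x')=1/x+1/x'$, the equalities $u_i'=R_i(l)$ say that no two of the differences $y_i-\tilde y_i$ have opposite signs. Suppose the red difference is positive with positive probability. Independence then forces $y\ge\tilde y$ almost surely for both colors. Applying $R$ gives $y\le\tilde y$, a contradiction. The negative case is symmetric, so red differences vanish. A red vertex with one undecided child of each color then shows that blue differences vanish too. ∎

## III. NETWORK RECONSTRUCTION ALGORITHM

Let $M(u)$ count the traces containing $u$. As in [2], let $M(u,v)$ count those containing both $u$ and $v$. The constants $\eta,r,K,\tau$ below are chosen in the proof of Theorem 1.

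If $\lambda=0$, accept the pair $uv$ as an edge when $M(u,v)\ge\eta\mu$.

If $\lambda=\infty$, accept it when
$$M(u,v)-\frac{M(u)M(v)}m\ge\theta\mu,\qquad\theta=\frac1{1+\sqrt{1-\alpha/2}}.$$

If $0<\lambda<\infty$, test each pair $e=uv$ in two stages. The *depth-$r$ neighborhood* of a vertex consists of the edges meeting vertices at distance less than $r$ from it.

**Stage 1:** Set aside the traces containing both $u$ and $v$, and compute the counts $M_e$ from the others. Let $G_e$ consist of the pairs $wx$ with $M_e(w,x)\ge(1+\lambda/2-\eta)\mu$.

**Stage 2:** For each trace $T$ set aside, let $B$ be the pair of depth-$r$ neighborhoods of $u$ and $v$ in $G_e[T]$. If these are disjoint trees in the support of $\omega$, use (5) to compute the score
$$\xi(B)=\min\{-\ln(1-Q_r(B)),K\}.$$
Otherwise the score is zero. Accept $e$ if the scores sum to at least $\tau\mu$.

### A. Computational Complexity

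The first two rules take $O(n^2+mk^2)$ operations. The third takes $O(n^2+mk^2)$ operations per pair, even if the counts are recomputed each time. Since $m^*=O(n^2\ln n)$, all three run in polynomial time.

## IV. SUFFICIENT CONDITIONS FOR EXACT RECONSTRUCTION

Traces can be discarded, and $m^*\to\infty$. We may therefore take $m=(1\pm\varepsilon)m^*$ in the proofs. After adjusting $\varepsilon$, we may also replace $m$ traces by a $\mathrm{Poisson}(m)$ number of traces.

### A. Preliminaries

Let $P$ be the transition matrix of the walk. For a small constant $c>0$ and a large constant $t_0$, call $G$ *typical* if:

- $|d_v-d|\le\sqrt d\ln n$ for every $v$, and $\big||E|-N\big|\le\sqrt N\ln n$;
- distinct vertices have at most $dn^{-c}$ common neighbors;
- $|P^t(u,v)/\pi(v)-1|\le n^{-10}$ for all $u,v$ and $t\ge t_0$.

The graph is typical with probability $1-O(n^{-2})$. The first two properties are Chernoff bounds. For the third, the matrix Bernstein inequality [18] gives
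$$\mathbb P(\|A-\mathbb EA\|\ge t)\le2n\exp\big(-t^2/(2d+2t/3)\big).$$
So all nontrivial eigenvalues of $P$ are $O(\sqrt{\ln n/d})$, which is polynomially small.

In this section $G$ is a fixed typical graph. Estimates are uniform in $G$ and in the vertices involved.

Put $\gamma=1/d+k/n\le n^{-c}$. We have $P^t(u,v)=O(1/d)$ for every $t\ge1$, so $\sum_{t=1}^kP^t(u,v)=O(\gamma)$. For fixed $j$ and any vertices $v_1,\dots,v_j$, it follows that

$$\sum_{i_1<\dots<i_j}\mathbb P(X_{i_1}=v_1,\dots,X_{i_j}=v_j)=O\big(\tfrac kn\gamma^{j-1}\big).\tag{7}$$

If some consecutive gap must be at most $t_0$, one factor $\gamma$ improves to $1/d$. Applying the common-neighbor bound to the last two steps also gives

$$P^t(u,v)=o(1/d)\qquad(u\ne v,\ t\ge2).\tag{8}$$

**Lemma 2.** *Let $I_u$ be the indicator of $u\in T$. Then $\mathbb EI_u\sim k/n$, each edge is traversed with probability $(1+o(1))(k-1)/N$, and for $u\ne v$,*
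$$\operatorname{Cov}(I_u,I_v)=(A_{uv}+o(1))\frac{k-1}N.$$

*Proof:* The expected numbers of visits and traversals are $k\pi(u)$ and $(k-1)/|E|$. Their second factorial moments are smaller by a factor $O(\gamma)$. This proves the first two claims.

Let $n_u$ count visits to $u$. In $\operatorname{Cov}(n_u,n_v)$, consecutive times contribute $A_{uv}(k-1)/|E|+O(k/n^2)$. All other times contribute $o(k/N)$, by (8) and mixing.

Now expand $I_u=\sum_{a\ge1}(-1)^{a-1}\binom{n_u}a$. By (7) and the Bonferroni inequalities, truncation at a large constant order has $L^2$ error $O(n^{-3})$. For $a+b\ge3$, the covariance of $\binom{n_u}a$ and $\binom{n_v}b$ is a sum over two sets of times. Sets more than $t_0$ apart contribute $O(n^{-10})$. For the other sets, the joint probabilities sum to $O(k\gamma/(nd))$, and the products of probabilities sum to $O(k/n^2)$. All these terms are $o(k/N)$. ∎

The next lemma identifies the input to Stage 2 and allows for errors in Stage 1.

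**Lemma 3.** *Let $0<\lambda<\infty$, fix $r\ge1$, and let $F$ be a graph on $V$ with maximum degree $o(d)$. When $u,v\in T$, let $B$ be the pair of their depth-$r$ neighborhoods in $(G\triangle F)[T]-uv$. Then, up to $o(1)$ in total variation,*
$$\tfrac Nk\,\mathbb P(uv\text{ traversed},\ B\in\cdot)=A_{uv}\,\nu_1\otimes\nu_1,$$
$$\tfrac Nk\,\mathbb P(u,v\in T,\ uv\text{ not traversed},\ B\in\cdot)=\tfrac\lambda2\,\nu_0\otimes\nu_0.$$

*Proof:* Here $\gamma=O(1/d)$. By (7), we may sum over the events $\{X_i=u,X_j=v\}$ with total error $o(k/N)$. Consecutive times have total mass $A_{uv}(k-1)/|E|$. Gaps from $2$ to $t_0$ are negligible by (8). Every other pair has mass $(1+o(1))/n^2$, for a total of $(\lambda/2+o(1))k/N$. It suffices to condition on one such event, with $i,j$ far from $1$ and $k$, and either consecutive or far apart.

Compare with a reference graph on the times $1,\dots,k$. It consists of the red path and independent blue edges of probability $p$, with the pair $ij$ deleted. Its neighborhoods of $i$ and $j$ converge to the required trees.

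Call a labeled outcome of these neighborhoods a *pattern*. Up to arbitrarily small probability, we may restrict to forests of bounded size whose time intervals are more than $2t_0$ from each other and from the ends. Call vertices of depth less than $r$ *inner*. A pattern with $b$ blue edges and $\ell$ inner vertices has reference probability $(1+o(1))p^b\exp(-\lambda\ell)$. Since probabilities sum to one, it suffices to prove the matching lower bound for the walk.

Up to a factor $1+o(1)$, the intervals carry independent stationary walks. Expose the pattern outward from the roots. Along a red edge, the new vertex is a uniform neighbor of its parent. Along a blue edge, it is a neighbor with probability $(1+o(1))p$, and is then nearly uniform among the neighbors. By the bounds on common neighbors and on $F$, with probability $1-o(1)$ the vertex is new, its parent edge is outside $F$, and it has no other neighbor in $G\cup F$ among the exposed vertices. This gives the factor $p^b$.

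Let $W$ be the union of the $(G\cup F)$-neighborhoods of the inner vertices, so $k\pi(W)\le\lambda\ell+o(1)$. The remaining times must avoid $W$. If $x$ is not inner, then $P(x,W)=o(1)$. The walk is at an inner vertex at any given later time with probability $O(1/d)$, so $P^t(x,W)=o(1)$ for $1\le t\le t_0$. The ends of the intervals are not inner. Hence times within $t_0$ of the pattern avoid $W$ w.h.p.

For the other times, the conditioning changes fixed-order joint probabilities by a factor $1+o(1)$. Also,
$$\mathbb P(X_a\in W,X_{a+t}\in W)=O(1/n)+o(p)=o(p)\qquad(1\le t\le t_0).$$
So the factorial moments of the number of hits are those of $\mathrm{Poisson}(k\pi(W))$, up to $o(1)$. The probability of no hit is at least $\exp(-\lambda\ell)-o(1)$. ∎

### B. Main Result

**Theorem 1.** *Assume (3) and (4), and fix $\varepsilon>0$. Given $(1+\varepsilon)m^*$ traces, the algorithm of Section III, with suitable constants, returns $G$ w.h.p.*

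*Proof:* Suppose first that $\lambda=\infty$. Let $a_u=\mathbb EI_u$. The test statistic equals
$$\sum_{\text{traces}}(I_u-a_u)(I_v-a_v)-\frac{(M(u)-ma_u)(M(v)-ma_v)}m.$$
W.h.p. the last term is $O(k\ln n/n)=o(\mu)$ for all pairs. By Lemma 2, the sum has mean $(A_{uv}+o(1))\mu$. Its terms are bounded, with variance at most $(1+o(1))k^2/n^2$.

Since $\mu=o(mk^2/n^2)$, Bernstein's inequality bounds the probability of a one-sided deviation $x\mu$ by $\exp(-(2+o(1))x^2m/d^2)$. Taking $x=\theta$ bounds the false alarm probability by $n^{-2(1+\varepsilon)+o(1)}$. Taking $x=1-\theta$ bounds the missed detection probability by $n^{-(2-\alpha)(1+\varepsilon)+o(1)}$. A union bound finishes this case.

For finite $\lambda$, use a Poisson number of traces. By Lemma 2, $M(u,v)$ is Poisson with mean $\mu(A_{uv}+\lambda/2+o(1))$. If $\lambda=0$, the false alarm probability is superpolynomially small. The missed detection probability is at most $\exp(-\mu(1-\eta+\eta\ln\eta-o(1)))$, which is $o(1/N)$ for small $\eta$.

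Now let $0<\lambda<\infty$, and consider Stage 1. The Chernoff exponent for a Poisson variable of mean $\mu\lambda/2$ to reach $\mu(1+\lambda/2)$ is $\mu h(\lambda)$, where
$$h(\lambda)=(1+\lambda/2)\ln(1+2/\lambda)-1\ge\frac1{\lambda+2/3}.$$
If $\lambda\le1/2$, then $h(\lambda)\ge h(1/2)>1$. If $\alpha<1/2$, Lemma 1(iii) gives $c(\lambda)h(\lambda)\ge(2-\alpha)/3>\alpha$. In both cases
$$\lim\frac{\mu h(\lambda)}{\ln n}>\alpha.\tag{9}$$

By (7), the expected number of traces containing three given vertices is $O(\mu/d)=o(1)$. Setting aside the traces containing $e$ thus changes the other means by $o(1)$. For the same reason, the moment generating function of $\sum_{i\le j}M_e(w,x_i)$ factors up to $1+o(1)$, for fixed $j$ and distinct $x_i$.

By (9), we can choose small $\eta,c'>0$ such that the following Chernoff bounds hold for pairs other than $e$. Any $j$ non-edges at $w$ all enter $G_e$ with probability at most $n^{-j(\alpha+c')}$. Any $j$ edges at $w$ are all omitted with probability at most $n^{-jc'}$. Markov's inequality for the $j$th factorial moment shows that $w$ has more than $dn^{-c'/2}$ errors of either kind with probability at most $n^{-jc'/2+o(1)}$. Take $j$ large. Then w.h.p. every graph $G\triangle G_e$ has maximum degree $o(d)$.

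The traces used in Stage 2 are independent of $G_e$, so Lemma 3 applies. Let $\Sigma_e$ be the total score, and define
$$a=\int(1-Q_r)\big(\exp((1-s)\xi)-1\big)\,d\omega,\qquad b=\int\big(\exp(-s\xi)-1\big)\,d\omega.$$
Since $\xi$ is bounded, the Poisson exponential formula gives
$$\mathbb P(\Sigma_e\ge\tau\mu)\le\exp\big(\mu(a-(1-s)\tau+o(1))\big)\qquad(e\notin E),$$
$$\mathbb P(\Sigma_e<\tau\mu)\le\exp\big(\mu(b+s\tau+o(1))\big)\qquad(e\in E).$$
Some $\tau$ makes these $o(n^{-2})$ and $o(1/N)$, respectively, provided that
$$-\big(sa+(1-s)b\big)\lim\frac\mu{\ln n}>2s+(2-\alpha)(1-s)=2-\alpha+\alpha s.$$
As $K\to\infty$, the quantity $-(sa+(1-s)b)$ tends to $\int f_s(Q_r)\,d\omega$. By Definition 1, we can meet the condition by choosing $s$, then $r$, then $K$. ∎

## V. NECESSARY CONDITIONS FOR EXACT RECONSTRUCTION

### A. Preliminaries

We give the estimator a *record* of each walk, which contains at least as much information as its trace. If $\lambda\le1/2$, the record is the whole walk. Otherwise it consists of $X_1$, $X_k$ and the number of visits to each vertex. By (2), given $G$ and the record, the walk is uniform among the walks with that record.

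Let $q_e$ be the probability that $e$ was traversed, given $G$ and the record. We will bound $\sum_ef_s(q_e)$. In this subsection, expectations average over $G$ as well as the walk.

For a sequence $x$, let $E(x)$ be its set of consecutive pairs, and let $\rho(x)=k-1-|E(x)|$. In the *planted law*, $x$ is uniform on $V^k$, and $G$ is the union of $E(x)$ with an independent $\mathcal G_{n,p}$.

**Lemma 4.** *With probability $1-O(n^{-2})$,*
$$P_G(X)\le\exp(\Delta)\,n^{-k}p^{-(k-1)},\qquad\Delta=O(\sqrt{k/d}\,\ln^2n),\tag{10}$$
*every vertex is visited $O(1)$ times, $k-|T|=O(k\gamma+\ln^2n)$, and $\rho(X)\le\rho_0=O(k/d+\ln^2n)$.*

We call these outcomes *regular*. On them, the true law of $(G,X)$ is at most $\exp(\Delta)p^{-\rho(X)}$ times the planted law.

*Proof:* Fix a typical $G$. Each $\ln(d_{X_i}/d)$ has absolute value at most $2\ln n/\sqrt d$. By convexity of $t\ln t$, its mean is at least $\ln(|E|/N)\ge-2\ln n/\sqrt N$. Times in one residue class modulo $t_0$ are independent up to a density factor $1+o(1)$. Hoeffding's inequality and (2) give (10).

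The visit bound follows from (7) with a large constant $j$. Given the walk up to time $i-t_0$, the vertex $X_i$ is a repeat with probability $O(\gamma)$. Binomial domination in each residue class then bounds $k-|T|$. While visits remain bounded, each step reuses an edge with conditional probability $O(1/d)$. This bounds $\rho(X)$. ∎

**Lemma 5.** *If $\alpha<1/2$ and $1/2<\lambda<\infty$, then*
$$\mathbb E\sum_ef_s(q_e)\le(\varphi_s(\lambda)+o(1))k.$$

*Proof:* Here $k\gamma\to0$ and $\Delta\to0$. So w.h.p. the walk repeats no vertex, and the true and planted laws are within $o(1)$ in total variation.

Let $H$ be a uniform Hamiltonian path on $k$ vertices with fixed endpoints, and let $Y=H\cup\mathcal G_{k,t/k}$. Write $q_e=\mathbb P(e\in H\mid Y)$ and $\Phi_k(t)=k^{-1}\mathbb E\sum_ef_s(q_e)$. We must bound $\Phi_k(kp)$. By Jensen's inequality, $\Phi_k$ is nonincreasing. By Lemma 1(iv), it therefore suffices to prove, for $1/2<t_1<t_2<\lambda$, that
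$$\limsup_k\int_{t_1}^{t_2}\Phi_k(t)\,dt\le\int_{t_1}^{t_2}\varphi_s(t)\,dt.\tag{11}$$

Let $Z$ count the Hamiltonian paths of $Y$ with the given endpoints. For $z>1$, let
$$Z_z=\sum_Fz^{|F|-(k-1)}\ge Z,$$
where $F$ ranges over subgraphs of $Y$ with maximum degree at most two. Let $g_e$ be the probability that $e\in F$ under these weights. We first show that $g_e$ approximates $q_e$, and then that $g_e$ is local.

Deleting $e$ multiplies $Z$ by $1-q_e$ and $Z_z$ by $1-g_e$. Given $Y$, an edge lies outside $H$ with probability $1-q_e$. Differentiating in the edge probability therefore gives
$$t\frac d{dt}\mathbb E\ln\frac{Z_z}Z=\mathbb E\sum_{e\in Y}(1-q_e)\ln\frac{1-q_e}{1-g_e}\ge\frac12\mathbb E\sum_{e\in Y}(q_e-g_e)^2-\frac{\mathbb E|Y|\ln2}{\ln z}.\tag{12}$$
For the inequality, use $a\ln(a/b)\ge a-b+(a-b)^2/2$ on $[0,1]$, together with $\sum q_e=k-1$ and the entropy bound
$$0\le\ln Z_z\le|Y|\ln2+\Big(\sum g_e-(k-1)\Big)\ln z.$$

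Next take a large value $t=t_3$, and put $\beta=(\exp(1)/t_3)^{1/3}<1$. The likelihood ratio of $Y$ with respect to $\mathcal G_{k,t_3/k}$ is $Z/((k-2)!\,(t_3/k)^{k-1})$. Relative entropy is nonnegative, so
$$\mathbb E\ln Z\ge-3k\ln\beta-o(k).$$

To bound $\mathbb EZ_z$, consider subgraphs with $i=k-j$ edges outside $H$. They have at most $j$ edges in $H$, which can be chosen in at most $(1+\beta)^k\beta^{-j}$ ways. To choose the other edges, give each vertex two stubs and pair $2i$ of them. Each edge set arises at least $2^i$ times, so the number of choices is at most
$$\binom{2k}{2j}\frac{(2i-1)!!}{2^i}\le2(1+\beta)^{2k}\beta^{-2j}k^i\exp(-i).$$
Each choice is present with probability $(t_3/k)^i$ and has weight at most $z$. Hence $\mathbb EZ_z\le2z(k+1)(1+\beta)^{3k}\beta^{-3k}$, and $\mathbb E\ln(Z_z/Z)\le3\beta k+o(k)$ at $t_3$.

Divide (12) by $t$ and integrate from $t_1$ to $t_3$, using $Z_z\ge Z$ at $t_1$. Choosing $t_3$ and then $z$ large makes
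$$\limsup_k\frac1k\int_{t_1}^{t_2}\mathbb E\sum_{e\in Y}(q_e-g_e)^2\,dt\tag{13}$$
arbitrarily small.

Fix this $z$. Suppose the depth-$r$ neighborhoods of the ends of $e$ in $Y-e$ are disjoint trees, and condition on $F$ outside these trees and $e$. The odds that $e\in F$ are then $yy'/z$, where the leaf messages are $0$ or $z$ and
$$y=\frac{z(1+S_1)}{1+S_1+S_2}.$$
If no vertex has more than $D$ children, all non-leaf messages lie in $[z/(1+zD),z]$. The recursion is nonincreasing, and
$$\sum_i\Big|\frac{\partial\ln y}{\partial\ln y_i}\Big|=\frac{S_1+2S_2}{1+S_1+S_2}-\frac{S_1}{1+S_1}\le\frac{S_1}{1+S_1}\le\frac{zD}{1+zD}.$$
So the conditioning changes the logarithm of a root message by at most $(zD/(1+zD))^{r-1}\ln(1+zD)$. In the limiting tree, Poisson tails give $D=O(r/\ln r)$ with probability tending to one as $r\to\infty$. The bound then tends to zero.

Thus (13) stays arbitrarily small when $g_e$ is replaced by a function of the depth-$r$ neighborhoods. Under the measure $k^{-1}\mathbb E\sum_{e\in Y}$, the best such function in $L^2$ is the conditional probability that $e\in H$. As $k\to\infty$, this measure converges locally to $\omega$, and that conditional probability converges to $Q_r$. Uniform continuity of $f_s$ gives (11). ∎

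**Lemma 6.** *If $\lambda=\infty$, then $\mathbb E\sum_eq_e^2\le(2+o(1))/p$.*

*Proof:* Let $X'$ be a second sample from the law of $X$ given $G$ and the record. The left side is $\mathbb E|E(X)\cap E(X')|$. Fix $\beta>0$, and put
$$J_0=2(1+\beta)/p,\qquad\kappa=(1+\beta)\ln(1+\beta)-\beta,\qquad\eta=\kappa/7.$$
We may assume $\beta$ is small. We show that the overlap exceeds $J_0$ with probability $O(n^{-2})$.

Write $x^\sigma$ for $x$ with its positions permuted by $\sigma$. Let $Z$ count the permutations fixing $1$ and $k$ for which $X^\sigma$ is a walk in $G$. A uniform one gives $X'$. Let $Z'$ count those with overlap at least $J_0$ and $\rho(X^\sigma)\le\rho_0$. Since $X'$ also satisfies Lemma 4, it suffices to bound $\mathbb E[Z'/Z]$.

On regular outcomes, the true law is at most $\exp(o(1/p))$ times the planted law. Let $\zeta$ count the edges of $G[T]$ outside $E(X)$. Under the planted law, given $X$, it is binomial with mean $\bar\zeta\le k^2p/2$. Therefore $|\zeta-\bar\zeta|\le\eta k$, except with true probability $O(n^{-2})+\exp(-\Omega(1/p))$. Restrict to regular outcomes with this property. They lie in the event
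$$\mathcal A=\Big\{|E(G[T])|\ge p\tbinom{|T|}2+(1-2\eta)k\Big\}.$$

*Lower bound on $Z$.* For a fixed set $T$ of at most $k$ vertices, Bernstein's inequality bounds the $\mathcal G_{n,p}$-probability of $\mathcal A$ by $\exp(-(1-4\eta)/p)$. Both $\mathcal A$ and $Z$ are invariant under permuting the interior positions of $x$, and a fraction $Z/(k-2)!$ of those permutations give walks. Summing (10) over $x$ thus bounds the probability of $Z\le Z_0$, within our restriction, by
$$\frac{Z_0\exp(\Delta)}{(k-2)!\,p^{k-1}}\exp\big(-(1-4\eta)/p\big).$$
For $Z_0=k!\,p^{k-1}\exp((1-5\eta)/p)$, this is $\exp(-\Omega(1/p))$.

*Upper bound on $Z'$.* Fix $x$ and $\sigma$ with overlap $J$ and $\rho(x^\sigma)\le\rho_0$. For $x^\sigma$ to be a walk, $i\ge k-1-\rho_0-J$ further edges must be present. Set $t=2/(kp)=o(1)$. Bounding the indicator of $\zeta\le\bar\zeta+\eta k$ by $\exp(t(\bar\zeta+\eta k-\zeta))$, we find that the planted probability of both events is at most
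$$\big(p\exp(-t(1-p))\big)^i\exp\big(t\eta k+\bar\zeta t^2/2\big)\le p^{k-1}\Big(\frac{\exp t}p\Big)^J\exp\Big(\frac{-1+2\eta+o(1)}p\Big).\tag{14}$$

By regularity, at most $L=(1+o(1))k$ pairs of positions carry an edge of $E(x)$, where we take $L\ge k$. Any $j$ given pairs are all consecutive in a uniform permutation with probability at most $2^j(k-j)!/k!$. Hence
$$\mathbb E_\sigma\binom Jj\le\frac{2^j}{j!}\prod_{l<j}\frac{L-l}{k-l}\le\frac{2^j}{j!}\binom Lk^{j/k}=\frac{(2+o(1))^j}{j!},$$
uniformly in $j$. So $\mathbb E_\sigma z^J\le\exp((2+o(1))z)$ for $z\ge1$.

Multiply (14) by $(1+\beta)^{J-J_0}$ and sum over all permutations. Within our restriction, this gives
$$\mathbb EZ'\le k!\,p^{k-1}\exp\big((1+2\eta-2\kappa+o(1))/p\big).$$
Thus $\mathbb EZ'/Z_0\le\exp(-(\kappa-o(1))/p)$, as required. ∎

### B. Main Result

**Theorem 2.** *Assume (3) and (4), and fix $0<\varepsilon<1$. Given at most $(1-\varepsilon)m^*$ traces, every estimator returns $G$ with probability $o(1)$.*

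*Proof:* Supply a $\mathrm{Poisson}(m)$ number of records, with $m=(1-\varepsilon)m^*$. We will find an edge whose deletion makes the graph much more probable. Write $\mathbb E_G$ for expectation given $G$, and set
$$D_e(s)=m\,\mathbb E_Gf_s(q_e),\qquad D(s)=\begin{cases}\varphi_s(\lambda)\lim\mu/\ln n,&\lambda<\infty,\\ s(1-s)\lim\mu/(kp\ln n),&\lambda=\infty.\end{cases}$$

*Step 1: almost all edges have the same exponent.* If $\lambda\le1/2$, then $q_e\in\{0,1\}$, and Lemma 2 gives $D_e(s)/\ln n\to D(s)$.

If $1/2<\lambda<\infty$, apply Jensen's inequality and Lemma 3 with $F=\emptyset$, and let $r\to\infty$. This gives $D_e(s)\ge(D(s)-o(1))\ln n$ for every edge of a typical graph. Lemma 5 gives the matching upper bound on average.

If $\lambda=\infty$, let $\bar q_e$ be the conditional expectation of $q_e$ given $G$ and the indicator of $e\subset T$. By Lemma 2,
$$\bar q_e=\frac{2+o(1)}{kp}\mathbf 1\{e\subset T\},\qquad\sum_{e\in E}\mathbb E_G\bar q_e^2=\frac{2+o(1)}p.$$
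Jensen's inequality again gives the lower bound for every edge. Lemma 6 and orthogonality give $\mathbb E\sum_e(q_e-\bar q_e)^2=o(1/p)$, and hence $\mathbb E\sum_eq_e^3=o(1/p)$. The matching average upper bound follows from $f_s(q)\le s(1-s)q^2/2+q^3$.

Now apply Markov's inequality and diagonalize. W.h.p. there is a set $E^\circ$ of $(1-o(1))N$ edges, depending only on $G$, on which $D_e(s)/\ln n\to D(s)$ uniformly for each rational $s$. By concavity, the derivatives converge as well. When $\lambda=\infty$, we can also require $m\,\mathbb E_G(q_e-\bar q_e)^2=o(\ln n)$ on $E^\circ$. Fix such a typical graph.

Let $C_{ee'}=m\,\mathbb E_G[q_eq_{e'}]$. Over distinct edges of $E^\circ$,
$$\max C_{ee'}=o(\ln n),\qquad\sum C_{ee'}\le mk^2\le N^2n^{-\Omega(1)}.\tag{15}$$
The second bound uses $\sum_eq_e\le k$. For finite $\lambda$, the first follows from (7), since $e\cup e'$ has at least three vertices. For $\lambda=\infty$, (7) gives $m\,\mathbb E_G[\bar q_e\bar q_{e'}]=o(1)$, and Cauchy–Schwarz bounds the remaining terms.

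*Step 2: the likelihood of a deletion.* By (2), deleting $e$ multiplies the probability of a record by at least $(1-q_e)\exp(b_e)$, where
$$b_e=\frac1{|E|}+\sum_{1<i<k}\frac{\mathbf 1\{X_i\in e\}}{d_{X_i}}.$$
We have $\mathbb E_Gb_e=(k-1)/|E|\ge\mathbb E_Gq_e$ and $m\,\mathbb E_Gb_e^2=O(\mu/d)=n^{-\Omega(1)}$. The sum of $b_e$ over the records falls more than $1$ below its mean with probability at most $\exp(-1/(2m\,\mathbb E_Gb_e^2))$. So w.h.p., for every edge, the log-likelihood ratio of $G-e$ to $G$ is at least $\Lambda_e-1$, where
$$\Lambda_e=m\,\mathbb E_Gq_e+\sum_{\text{records}}\ln(1-q_e).$$
The Poisson exponential formula gives $\mathbb E_G\exp(s\Lambda_e)=\exp(-D_e(s))$.

*Step 3: some deletion is favored.* Put $\Psi(s)=2-\alpha+\alpha s-D(s)$. The choice of $m$ gives $\Psi\ge\varepsilon$. For $\lambda=\infty$, this uses
$$\inf_s\frac{2-\alpha+\alpha s}{s(1-s)}=\big(\sqrt2+\sqrt{2-\alpha}\big)^2.$$
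The function $\Psi$ is convex and differentiable, and $\Psi(1-)=2>\Psi(0+)$. As $s$ decreases to $\inf\{s:\Psi'(s)>0\}$, we have $s\Psi'(s)\to0$. So some rational $s$ satisfies $0<s\Psi'(s)<\Psi(s)$. Equivalently, for some $\eta>0$,
$$D'(s)<\alpha-3\eta,\qquad D(s)-sD'(s)<2-\alpha-3\eta.\tag{16}$$

Let $W_e=\exp(s\Lambda_e+D_e(s))$, which has mean one. Under the law tilted by $W_e$, the variable $\Lambda_e$ has mean $-D_e'(s)$ and variance
$$m\,\mathbb E_G\big[(1-q_e)^s\ln^2(1-q_e)\big]=O(D_e(s))=O(\ln n).$$
Define $\mathcal B_e=\{|\Lambda_e+D'(s)\ln n|\le\eta\ln n\}$ and $U=\sum_{e\in E^\circ}W_e\mathbf 1_{\mathcal B_e}$. Chebyshev's inequality gives $\mathbb E_GU=(1-o(1))N$.

By (16), $W_e\le Nn^{-\eta}$ on $\mathcal B_e$. The diagonal terms of $\mathbb E_GU^2$ therefore total $o(N^2)$. For distinct edges,
$$\mathbb E_G[W_eW_{e'}]=\exp\Big(m\,\mathbb E_G\big[(1-(1-q_e)^s)(1-(1-q_{e'})^s)\big]\Big)\le\exp(C_{ee'}).$$
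By (15), this is at most $1+n^{o(1)}C_{ee'}$, and so $\mathbb E_GU^2\le(1+o(1))N^2$. Hence w.h.p. some $\mathcal B_e$ occurs.

The prior ratio of $G-e$ to $G$ is $(1-p)/p$. By Step 2 and (16), w.h.p. some $G-e$ has posterior probability at least $n^\eta$ times that of $G$. In particular, the true graph has posterior probability at most $n^{-\eta}$ w.h.p. Any estimator therefore succeeds with probability at most $n^{-\eta}+o(1)$. ∎

**Corollary 1.** *Under (3) alone, the number of traces needed for exact recovery is*
$$\Theta\Big(\Big(\frac{n^2p}k+n^2p^2\Big)\ln n\Big).$$
*For finite $\lambda$, fully ordered walks have the sharp threshold $(2-\alpha)N\ln n/(k-1)$.*

*Proof:* With whole walks as records, the proof of Theorem 2 applies to every finite $\lambda$, with $\varphi_s$ replaced by $1-s$. Lemma 2 and a union bound give the matching upper bound for ordered walks. Theorem 1 used (4) only to obtain (9), and (9) always holds after multiplying $m$ by a constant. This covers the cases outside (4). ∎

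## VI. DISCUSSION

The cost of losing the order is governed by $kp$, the number of incidental neighbors that a node has within a trace. Longer traces reduce the number of observations until $k$ is of order $1/p$, and bring no first-order gain once $kp\to\infty$.

When $\alpha\ge1/2$ and $1/2<\lambda<\infty$, we determine the threshold only up to a constant factor. Our proof of (9) does not apply there, and it would be interesting to know whether efficient algorithms need more traces than unrestricted ones when $\alpha$ is close to one. The results also leave open constant $p$, lengths $k=n^{1-o(1)}$, mixtures of lengths, and sampling uniformly from long elementary paths.
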